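\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{How Much Can Feature Repopulation Gain?\\ The Sharp Information--Width Trade-off for Two-level ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
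\maketitle

\begin{abstract}
Fang, Dong and Zhang (2019) proposed to learn a distribution over hidden neurons, store it in a generative model, and build new two-level networks by drawing features from the model and refitting the top layer. We determine how well any procedure of this kind can do. For ReLU features, Gaussian inputs in $\R^d$ and targets of bounded variation norm, we find the minimax error of $n$ features that carry $B\le nd$ nats of information about the target. The upper and lower bounds match up to constants independent of $d$, $n$ and $B$. When $B\le d\sqrt n$, the squared error is smaller than that of the best target-independent features by a factor $\Theta(1+B/d)$, whatever the width. For larger $B$ there is an explicit logarithmic correction. Two consequences are that no generative model can improve the order of the gain offered by $m$ sampled neurons, and that the population learned by noisy gradient descent at a fixed noise level loses a factor of order $\sqrt d$. We also obtain the metric entropy of the target class uniformly in the dimension.
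\end{abstract}

\section{Introduction}

A two-level neural network (NN) computes features in its hidden layer and combines them linearly in its top layer. Random Kitchen Sinks \cite{RR} draw the hidden layer without looking at the task. Training adapts it to the task, and adapted features can represent a target with far fewer neurons.

Fang, Dong and Zhang \cite{FDZ} made this advantage into a criterion. They view a trained hidden layer as a distribution over neurons, called a population, and score it by a variance $V$. Sampling $n$ neurons from the population gives squared error at most $V/n$. They then propose \emph{generative feature repopulation}: train a network of width $m$, fit a generative model to its neurons, draw $n$ new neurons from the model, and refit the top layer. In their experiments this clearly outperforms random features.

The bound $V/n$ leaves out two parts of the procedure. It ignores the refit, which can only help. It also assumes that the generative model reproduces the population exactly, although the model is a finite object fitted to finitely many neurons. One might hope that a good model generalizes, turning $m$ learned neurons into $n\gg m$ equally useful ones. We therefore ask: \emph{How much can features gain from a limited amount of information about the target? Can a generative model multiply that gain?}

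We answer both questions for ReLU features and Gaussian inputs. The worst-case squared error of the best $n$ target-independent features has an explicit order $w(n)$. We prove that the best features carrying $B\le nd$ nats about the target have error of order
\[
\frac{w(n)}{1+B/(d\Lambda)} .
\]
Here $\Lambda\ge1$ is an explicit logarithm, which is bounded when $B\le d\sqrt n$. In that range width and information contribute separate factors, and every $d$ nats are worth one learned neuron.

Our contributions are as follows.
\begin{itemize}
\item We prove the lower bound for every method of choosing features, including features that are not neurons. We match it with actual neurons. All constants are absolute, so the result covers fixed dimension, widths polynomial in $d$, and everything in between.
\item We show that a generative model fitted to $m$ samples from the optimal population has minimax error of order $w(n)/m$. This is already attained by keeping the samples and adding fixed features.
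\item We quantify how noise degrades the population studied in \cite{FDZ}, and we determine the metric entropy of the target class with its dependence on $d$.
\end{itemize}

\noindent\textbf{Sketch.} Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:cont} and~\ref{sec:gen} define the targets and the feature generators. Section~\ref{sec:analysis} states the trade-off, Section~\ref{sec:cons} gives its consequences, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\medskip
\noindent\textbf{Notations.} The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Logarithms are natural unless a base is shown. We write $|\cdot|$ for the Euclidean norm, $\|\mu\|$ for the total variation norm of a measure, and $I(\cdot\,;\cdot)$ for mutual information. A cap is a closed geodesic ball in the unit sphere $\Sph$, and $\upsilon$ is the uniform law on $\Sph$.

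\section{Related Works}\label{sec:related}

\subsection{Mean-Field View}
Mean-field analyses \cite{MMN,CB} describe training as the evolution of a distribution over neurons. The work \cite{FDZ} asks how efficient the final distribution is for sampling. Barboni, Peyr\'e and Vialard \cite{BPV} and Welper \cite{Welper} study dynamics and objectives that lead to the distribution of least sampling variance. Hertrich and Neumayer \cite{HN} train a generative model to propose hidden neurons and solve for the top layer. These works concern ways to find a good population. Our question is what any of them can deliver through a model of limited size.

\subsection{Approximation View}
Barron \cite{Barron} separated adaptive features from fixed ones, and Makovoz \cite{Makovoz} and Bach \cite{Bach} improved the adaptive rate. In fixed dimension, Siegel and Xu \cite{SX} determined the Kolmogorov widths and the metric entropy of ReLU variation balls, together with the corresponding approximation rate. For our parameter space $\Sph$, their squared rates read $n^{-3/(d-1)}$ for fixed features and $n^{-1-3/(d-1)}$ for adaptive ones. In high dimension, fixed features are understood through the kernel spectrum \cite{GMMM,WL}, and packings of network classes were constructed in \cite{KB}. Recently, He and Tian \cite{HT} combined deterministic and sampled neurons, and He, Lao, Lu and Zhang \cite{HLLZ} studied networks in which a prescribed fraction of the hidden neurons is trainable.

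\subsection{Information View}
We measure adaptivity in nats. For deterministic procedures, the resulting quantity is the square of Temlyakov's nonlinear Kolmogorov width \cite{Tem98}: one chooses among $e^B$ subspaces of dimension $n$. The usual lower bounds for such widths come from metric entropy \cite{Tem98,Tem13}. In fixed dimension and for $1\le B\le n$, they give at best $n^{-1-3/(d-1)}$. We show that the truth is larger by a factor of order $n/B$. To our knowledge the rate between the two endpoints was not known, even in fixed dimension.

Several ideas in the proofs are borrowed. Splitting information over independent coordinates is standard in communication complexity \cite{BJKS}. We split the dimension at the same time, with a determinant identity familiar from online ridge regression \cite{AW}. Our use of von Neumann entropy follows the additivity argument for entanglement-breaking channels \cite{Shor}. Comparison with Gaussian kernels comes from scattered data interpolation \cite{NW}. The upper bound uses multiscale sampling in the manner of \cite{BP,Makovoz} and a known maximal-volume lemma; see \cite{Woj}.

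\section{Continuous NN}\label{sec:cont}
Let $d\ge2$ and $x\sim N(0,I_d)$, and let $\cH$ be the corresponding $L^2$ space. For the ReLU activation, the normalized features of \cite{FDZ} are the \emph{neurons}
\[
h_\theta(x)=\sqrt2\,\max(\theta\cdot x,0),\qquad \theta\in\Sph ,
\]
which have unit norm. A signed measure $\mu$ on $\Sph$ defines the continuous NN $f_\mu=\int h_\theta\,d\mu(\theta)$.

If $\mu=\omega\rho$ for a probability measure $\rho$, the criterion of \cite{FDZ} is $V(\mu,\rho)=\int\omega^2d\rho$. For independent draws $\theta_j\sim\rho$,
\begin{equation}\label{eq:mc}
\E\Big\|f_\mu-\frac1n\sum_{j=1}^n\omega(\theta_j)h_{\theta_j}\Big\|^2\le\frac{V(\mu,\rho)}n .
\end{equation}
The optimal population is $\rho=|\mu|/\|\mu\|$, for which $V=\|\mu\|^2$. We study the variation ball
\[
\cF=\{f_\mu:\|\mu\|\le1\},
\]
which consists of the targets for which this criterion promises error $1/n$.

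The inner products of neurons are given by the arc-cosine kernel \cite{CS}:
\begin{equation}\label{eq:kernel}
\langle h_\theta,h_{\theta'}\rangle=\kappa(\theta\cdot\theta'),\qquad
\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi}=\sum_{j\ge0}a_jt^j .
\end{equation}
Here $a_0=1/\pi$ and $a_1=1/2$. Since $\kappa''(t)=1/(\pi\sqrt{1-t^2})$, we have $a_j\asymp j^{-5/2}$ for even $j\ge2$ and $a_j=0$ for odd $j\ge3$. Since $\kappa'\le1$, we also have $\|h_\theta-h_{\theta'}\|\le|\theta-\theta'|$.

\section{Generative Feature Repopulation}\label{sec:gen}
Training, fitting a generative model and sampling together form a randomized map from targets to features. We allow every such map.

\begin{definition}
A \emph{generator} of width $n$ assigns to each $f\in\cF$ a law $P_f$ on $n$-tuples of elements of $\cH$. It carries \emph{information at most $B$} if some law $P_0$ satisfies $\KL(P_f\|P_0)\le B$ for all $f\in\cF$. Its \emph{error} is
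\[
\sup_{f\in\cF}\E\dist(f,L)^2,
\]
where $L$ is the span of a tuple drawn from $P_f$. We write $\cE(n,B)$ for the infimum of the error over all generators of width $n$ and information at most $B$.
\end{definition}

The top layer is thus refitted with full knowledge of $f$ and with unrestricted weights. Only the choice of features is charged. The definition covers the following cases.
\begin{enumerate}[\text{Case} 1.]
\item Random Kitchen Sinks, with any sampling distribution, have $B=0$.
\item A generative model stored in $b$ bits has $B\le b\log2$, however it was trained and however many features it produces. Take for $P_0$ the uniform mixture over the $2^b$ models.
\item Independent draws from a population $\rho_f$ have $B\le n\sup_f\KL(\rho_f\|\upsilon)$.
\end{enumerate}

\section{Analysis for Feature Generators}\label{sec:analysis}

\subsection{The Rates}
The function $g(t)=t\log(ed/t)$ increases on $[1,d]$. For real $n>0$, let $k(n)$ be the smallest $t\in[1,d]$ with $g(t)\ge\log n$, and set $k(n)=d$ if there is none. Up to constants, this is the polynomial degree that $n$ features can span, capped at $d$. For $n=d^a$ with fixed $a\ge1$, it tends to $a$ as $d\to\infty$. For real $m\ge1$ define
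\begin{equation}\label{eq:rates}
w(n)=k(n)^{-3/2}\,n^{-3/(d-1)},\qquad \Lambda(n,m)=\log\frac{e\,k(n)}{k(n/m)}\in[1,\log(ed)] .
\end{equation}
If $6t\le d$, then $g(6t)\ge6g(t)/(1+\log6)\ge2g(t)$. It follows that
\begin{equation}\label{eq:k}
k(xy)\le6\max\{k(x),k(y)\},\qquad k(ed)=1 .
\end{equation}
Consequently, multiplying or dividing an argument of $k$, $w$ or $\Lambda$ by a factor between $1$ and $Cd^2$ changes the value by at most a constant factor. We call this property \emph{stability}.

\subsection{The Information--Width Trade-off}
\begin{theorem}[Sharp Trade-off]\label{thm:main}
Let $d\ge2$, $n\ge1$ and $B\ge0$, and put $\Lambda=\Lambda(n,1+B/d)$. If $B\le nd\Lambda$, then
\[
\cE(n,B)\asymp\frac{w(n)}{1+B/(d\Lambda)} .
\]
The upper bound is attained by a deterministic generator whose features are neurons. In particular,
\[
\frac{\cE(n,0)}{\cE(n,B)}\asymp1+\frac Bd\qquad\text{whenever }B\le d\sqrt n .
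\]
\end{theorem}

The theorem follows from two propositions.

\begin{proposition}[Lower Bound]\label{prop:lower}
For integers $1\le m\le n$, there are independent, finitely valued random directions $\theta_1,\dots,\theta_m$ with the following property. Let $Z$ be a random variable with $I(\theta_1,\dots,\theta_m;Z)\le c\,md\Lambda(n,m)$, and let $L\subset\cH$ be a subspace of dimension at most $n$ determined by $Z$. Then
\[
\E\dist\Big(\frac1m\sum_{i=1}^mh_{\theta_i},L\Big)^2\ge c\,\frac{w(n)}m .
\]
\end{proposition}

\begin{proposition}[Upper Bound]\label{prop:upper}
For an integer $m\ge1$ and a real $n\ge m$, there is a list of at most $\exp(Cmd\Lambda(n,m))$ sets of at most $3n$ neurons each, such that every $f\in\cF$ is within squared distance $Cw(n)/m$ of the span of one of them.
\end{proposition}

We add some comments.
\begin{itemize}
\item For fixed $d$ and $B\le n$, the error has order $n^{-3/(d-1)}/(1+B)$. This joins the two rates of \cite{SX}.
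\item For $n\le d^a$ and $B\le nd$, the error has order $d/(d+B)$, with constants depending only on $a$. Polynomially many extra features cannot make up for missing information.
\item The hard targets are themselves networks of width $m\le n$. Their only difficulty is that the generator does not know enough about them.
\item The factor $\Lambda$ is needed. With $n/m$ features to spend on each neuron of the target, a generator can cover a neighborhood of that neuron, so a rough location suffices. When $n/m$ is small, it needs a finer location.
\item If independent draws are required, take the uniform population on the set chosen in Proposition~\ref{prop:upper}. Then $O(n\log(2n))$ draws contain the whole set except with probability $n^{-6}\le w(n)/m$.
\end{itemize}

\section{Consequences for Learned Features}\label{sec:cons}

\subsection{Generative Models Fitted to Sampled Neurons}
In \cite{FDZ}, the neurons of a trained network are modeled as independent draws from the learned population. Suppose that this population is exactly optimal and that the draws are known to infinite precision. Call $\mu$ \emph{minimal} if no measure of smaller norm represents $f_\mu$.

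\begin{corollary}[No Amplification]\label{cor:samples}
Let $n\ge2m$. Consider rules that see $m$ independent draws from $|\mu|/\|\mu\|$, with the sign of $\mu$ at each draw, and output $n$ features. The minimax value of $\E\dist(f_\mu,L)^2$ over minimal $\mu$ with $0<\|\mu\|\le1$ is $\asymp w(n)/m$. This order is attained by the $m$ draws together with $n-m$ fixed neurons.
\end{corollary}

Thus the refit and the extra features improve the bound $1/m$ of \eqref{eq:mc} by the factor $w(n)$. In the worst case, no choice of generative model improves it further.

\subsection{The Population Learned by Noisy Gradient Descent}
Consider the objective of \cite{FDZ} with square loss, weight decay $\lambda_1$ on the top layer, weight decay $\lambda_2$ on the hidden layer, and noise level $\lambda_3$. Up to an additive constant it is
\[
Q(p)=\frac12\Big\|\int u\,h_{\theta/|\theta|}\,dp(\theta,u)-f\Big\|^2+\lambda_3\KL(p\|\hat p),\qquad
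\hat p=N\Big(0,\frac{\lambda_3}{\lambda_2}I_d\Big)\otimes N\Big(0,\frac{\lambda_3}{\lambda_1}\Big).
\]
Its minimizer $p_*$ is the equilibrium of noisy gradient descent at infinite width. Let $\rho_*$ be the law of $\theta/|\theta|$ under $p_*$.

\begin{corollary}[Cost of Noise]\label{cor:noise}
Let $0<\lambda_1\le1$ and $\lambda_2,\lambda_3>0$. Put $\beta=\log(\pi/\sqrt{\lambda_1})$ and $\Gamma=\sqrt{\lambda_3d/(\lambda_1\beta)}$, and assume $\Gamma\ge2$. The generator that draws $n$ independent neurons from $\rho_*$ has error at least $c\,w(n)\min\{1,\Gamma/n\}$. If $\lambda_1\le1/n$, its error is at most $4\beta\Gamma/n$.
\end{corollary}

For polynomial widths $n\ge\Gamma$, the learned population therefore loses a factor of order at least $\Gamma$ against the optimal one, even after the refit. For fixed $\lambda_1$ and $\lambda_3$ this factor grows like $\sqrt d$, and sending $\lambda_2$ to zero does not reduce it.

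\begin{remark}
Theorem~2 of \cite{FDZ} places no condition on $\lambda_3$. It asserts that the mean top-layer weight satisfies $\omega_*(\theta)^2=\lambda_2|\theta|^2/(3\lambda_1)+\mathrm{const}$. This cannot hold as stated, because $\omega_*$ is bounded under the assumptions of that paper. Integrating $u$ out of its Gibbs formula gives a density proportional to $\exp((\lambda_1\omega_*^2-\lambda_2|\theta|^2)/(2\lambda_3))$, whereas its proof uses the opposite sign on $\omega_*^2$. We do not use that theorem.
\end{remark}

\subsection{Metric Entropy in Every Dimension}
Let $r(B)$ be the infimum of the radii for which $\cF$ can be covered by at most $e^B$ balls in $\cH$.

\begin{corollary}[Metric Entropy]\label{cor:entropy}
For all $d\ge2$ and $B\ge d$,
\[
r(B)^2\asymp\frac{d\,\log(e\,k(B))}{k(B)^{3/2}}\;B^{-1-3/(d-1)} .
\]
\end{corollary}

The power of $B$ is that of \cite{SX}. The prefactor gives the dependence on the dimension, and it equals $\log(ed)/\sqrt d$ once $B\ge e^d$.

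\section{Conclusions}\label{sec:concl}
We determined the worst-case error of feature repopulation as a function of dimension, width and information. Up to the factor $\Lambda$, the gain over target-independent features is the number of neurons that the generator could store at $d$ nats each.

Our results concern bias-free ReLU features, Gaussian inputs and a refit on the population loss. They leave room for larger gains on structured subclasses of $\cF$. We do not claim that the optimal generator is computationally efficient, and we do not determine the error of neurons when $B$ is much larger than $nd\Lambda$.

\appendix
\section{Proofs in Section \ref{sec:analysis}}

\subsection{Proof of Proposition \ref{prop:lower}: Lower Bound}
The proof has four steps.
\begin{enumerate}[Step 1.]
\item We show that approximating $m$ independent vectors in orthogonal spaces requires a constant times $m$ as much information or dimension as approximating one.
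\item We construct single vectors that are hard to approximate, using the features of a Gaussian kernel.
\item We place $m$ such vectors on the sphere so that they behave as if they lay in orthogonal spaces.
\item We compare the ReLU kernel with Gaussian kernels.
\end{enumerate}

Fix $\eta=10^{-8}$ and $\ep=\eta/13$. Call a finitely valued random unit vector $\psi$ \emph{$(D,b)$-rigid} if $\E\dist(\psi,L)^2>\eta$ whenever $\dim L\le D$ and $L$ is determined by a variable $Z$ with $I(\psi;Z)\le b$. Projecting $L$ onto the span of the values of $\psi$ does not increase the distance. So we may work in finite dimension, and rigidity depends only on the probabilities and the inner products of these values.

\subsubsection*{Proof of Step 1}
\begin{lemma}\label{lem:sum}
Let $n\ge m$ and $D=6n/(\ep^2m)$. Let $\psi_1,\dots,\psi_m$ be independent $(D,b)$-rigid vectors, and put $\psi=\psi_1\oplus\dots\oplus\psi_m$. If $\dim L\le n$ and $L$ is determined by $Z$ with $I(\psi;Z)\le mb/3$, then $\E\dist(\psi,L)^2>\ep m$.
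\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto $L$, and put $M=I-(1-\ep)P$. Then $0\prec M\preceq I$, $\det M\ge\ep^n$, and $\langle\psi,M\psi\rangle\le\dist(\psi,L)^2+\ep m$. Completing the square in the blocks $m,m-1,\dots,1$ gives
\[
\langle\psi,M\psi\rangle=\sum_{i=1}^m\langle\psi_i-\bar\psi_i,M_i(\psi_i-\bar\psi_i)\rangle,\qquad\prod_{i=1}^m\det M_i=\det M .
\]
Here $\bar\psi_i$ is a linear function of $\psi_1,\dots,\psi_{i-1}$ whose coefficients depend on $M$. Each $M_i$ is a diagonal block of a Schur complement of $M$, so $0\prec M_i\preceq I$. Hence the $M_i$ together have at most $n\log_2(1/\ep)$ eigenvalues below $1/2$.

Let $L_i$ be spanned by $\bar\psi_i$ and the eigenvectors of $M_i$ with eigenvalue below $1/2$. It is determined by $Z_i=(Z,\psi_1,\dots,\psi_{i-1})$, and the $i$th term of the sum is at least $\frac12\dist(\psi_i,L_i)^2$. If the conclusion fails, then
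\[
\sum_i\E\dist(\psi_i,L_i)^2\le4\ep m,\qquad
\sum_i\E\dim L_i\le m+n\log_2\frac1\ep\le\frac{2n}\ep,\qquad
\sum_iI(\psi_i;Z_i)\le\frac{mb}3 .
\]
The last bound uses independence and the chain rule. Divide each sum by its bound and add the three. Some index $i$ contributes at most $3/m$, and for this index
\[
\E\dist(\psi_i,L_i)^2\le12\ep,\qquad\E\dim L_i\le\ep D,\qquad I(\psi_i;Z_i)\le b .
\]
Replace $L_i$ by $\{0\}$ when $\dim L_i>D$, which has probability at most $\ep$. The error is then at most $13\ep=\eta$, contradicting rigidity.
\end{proof}

\subsubsection*{Proof of Step 2}
For a point $y$ in a Euclidean space, let $\Phi_s(y)$ be the square root of the density of $N(y,I/(4s))$, viewed as a unit vector in Lebesgue $L^2$. Then
\[
\langle\Phi_s(y),\Phi_s(y')\rangle=e^{-s|y-y'|^2/2},\qquad\Phi_s(y_1,y_2)=\Phi_s(y_1)\otimes\Phi_s(y_2).
\]
The first lemma will be used when $D$ is at least exponential in $d$.

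\begin{lemma}\label{lem:sep}
Let $Y\subset\R^d$ be finite, with pairwise distances at least $\delta$, and let $s\delta^2\ge8d$. In each row of the Gram matrix of $(\Phi_s(y))_{y\in Y}$, the off-diagonal entries sum to at most $2e^{-s\delta^2/4}$. If moreover $|Y|\ge16De^{4d}$ and $y$ is uniform on $Y$, then $\Phi_s(y)$ is $(D,d)$-rigid.
\end{lemma}
\begin{proof}
For an integer $a\ge1$, a volume comparison shows that at most $(2a+3)^d\le e^{2ad}$ points of $Y$ have distance in $[a\delta,(a+1)\delta)$ from a given point. The row sum is therefore at most $\sum_{a\ge1}e^{2ad-as\delta^2/2}\le2e^{-s\delta^2/4}$.

In particular the Gram matrix has norm at most $2$. So $\sum_{y\in Y}\|P\Phi_s(y)\|^2\le2D$ for every orthogonal projection $P$ of rank at most $D$, and at most $4D$ points satisfy $\|P\Phi_s(y)\|^2\ge1/2$. Suppose that $\E\dist(\Phi_s(y),L)^2\le\eta$. The event $\dist(\Phi_s(y),L)^2\le1/2$ then has probability at least $1/2$ under the joint law of $(y,Z)$, and at most $4D/|Y|$ under the product of the marginals. By data processing, $I(y;Z)\ge\frac12\log(|Y|/(4D))-\log2\ge2d$.
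\end{proof}

For smaller $D$ we cannot afford nearly orthogonal features, and we use the tensor structure instead.

\begin{lemma}\label{lem:rigid}
Let $p,\ell\ge1$ be integers, and let $t,D\ge1$ and $R>0$ satisfy
\[
9^\ell t\le\min\{p,R^2\},\qquad t\log(p/t)\ge400\log(2D).
\]
There is a finitely valued random point $y$ on the sphere of radius $R$ in $\R^{2p}$ such that $\Phi_s(y)$ is $(D,p\ell/16)$-rigid for every $s\in[1,2]$.
\end{lemma}
\begin{proof}
Take independent uniform bits $\sigma_{lj}\in\{0,1\}$ for $l\le\ell$ and $j\le p$, and put
\[
\phi_j=\frac{\sqrt t}R\sum_{l=1}^\ell3^{l-1}\sigma_{lj}\in[0,\tfrac12],\qquad
y_j=\frac R{\sqrt p}(\cos\phi_j,\sin\phi_j),\qquad y=(y_1,\dots,y_p).
\]
Then $\psi=\Phi_s(y)=v_1\otimes\dots\otimes v_p$ with $v_j=\Phi_s(y_j)$, and $\psi$ determines all the bits. Suppose that $I(\psi;Z)\le p\ell/16$, that $\dim L\le D$, and that $\E\dist(\psi,L)^2\le\eta$. We find a level $l$ about which $Z$ says little, and then bound an entropy in two incompatible ways.

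\emph{Choice of a level.} Let $\sigma_{>l}$ denote all bits at levels above $l$. Fix $J\subset\{1,\dots,p\}$. Mutual information is superadditive over independent variables, so the chain rule over the levels gives
\[
\sum_{l=1}^\ell\sum_{j\notin J}I(\sigma_{lj};Z\mid\sigma_{>l},\phi_J)\le I(\phi_{J^c};Z\mid\phi_J)\le\frac{p\ell}{16}.
\]
If $|J|<p/2$, the average term on the left is at most $1/8$. Order the coordinates at random, and apply this with $J$ equal to the set of predecessors of each of the first $\lceil p/2\rceil$ positions. We obtain a level $l$ and an ordering for which, after relabeling,
\begin{equation}\label{eq:level}
\frac1{\lceil p/2\rceil}\sum_{j\le\lceil p/2\rceil}I_j\le\frac18,\qquad I_j=I(\sigma_{lj};Z\mid\sigma_{>l},\phi_{<j}).
\end{equation}
Put $t_l=9^{l-1}t\le p/9$ and $G=t_l\log(p/t_l)$. Since $x\log(p/x)$ increases for $x\le p/e$, we have $G\ge400\log(2D)$. Let $W=(Z,\sigma_{>l})$ and $\Sigma=\E[\psi\psi^\top\mid W]$. We estimate the von Neumann entropy $S(\Sigma)$, whose properties are recalled in Appendix~\ref{app:entropy}.

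\emph{The entropy is large.} Condition on $W$ and $\phi_{<j}$, and let $\pi_j$ be the conditional probability that $\sigma_{lj}=1$. Two possible values of $\phi_j$ with different $\sigma_{lj}$ differ by at least $\sqrt{t_l}/(2R)$. The corresponding values of $y_j$ have squared distance at least $t_l/(5p)$. For the corresponding values $v,v'$ of $v_j$, the matrix $\frac12(vv^\top+v'v'^\top)$ has eigenvalues $(1\pm\langle v,v'\rangle)/2$. The smaller one is at least $(1-e^{-t_l/(10p)})/2\ge t_l/(25p)$, so this matrix has entropy at least $G/(25p)$.

The matrix $\E[v_jv_j^\top\mid W,\phi_{<j}]$ is a mixture in which such pairs have total weight $1-|2\pi_j-1|$. Pinsker's inequality gives $\E|2\pi_j-1|\le\sqrt{2I_j}$. Apply \eqref{eq:tensor} conditionally on $W$, and then use the concavity of $S$ and \eqref{eq:level}:
\begin{equation}\label{eq:Slower}
\E S(\Sigma)\ge\frac G{25p}\sum_{j\le\lceil p/2\rceil}\big(1-\sqrt{2I_j}\big)\ge\frac G{100}.
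\end{equation}

\emph{The entropy is small.} Condition on $W$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Sigma$, and put $T(x)=\sum_{i>x}\nu_i$. This is the least mean squared distance of $\psi$ from a subspace of dimension at most $x$. In particular $T(D)\le\eta_W$, where $\eta_W=\E[\dist(\psi,L)^2\mid W]$.

Let $y^0$ be the point obtained by setting all bits at levels up to $l$ to zero. It is determined by $W$, and $z=\sqrt s(y-y^0)$ satisfies $|z|^2\le5t_l$. The vectors
\[
\big(e^{-|z|^2/2}z^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N_0^{2p}}
\]
have the same inner products as the vectors $\Phi_s(y)$, so we may use them to compute the spectrum. Their squared mass on $\{|\alpha|>a\}$ is the probability that a Poisson variable of mean $|z|^2$ exceeds $a$. By its second moment, this is at most $30t_l^2/a^2$. For $a\ge t_l$, the number of multi-indices with $|\alpha|\le a$ is at most $(e(1+2p/a))^a\le(p/t_l)^{2a}$. Taking $a=ut_l/(2G)$ gives $T(e^u)\le120G^2/u^2$ for $u\ge2G$. This bound is trivial for $u<2G$.

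Since $\sum_i1/(2i^2)\le1$, Gibbs' inequality gives
\begin{align*}
S(\Sigma)&\le\sum_i\nu_i\log(2i^2)=\log2+2\int_0^\infty T(e^u)\,du\\
&\le\log2+2\log D+2\int_0^\infty\min\{\eta_W,120G^2/u^2\}\,du\le\log(2D^2)+44G\sqrt{\eta_W}.
\end{align*}
Taking expectations yields $\E S(\Sigma)\le G/200+44\cdot10^{-4}G<G/100$. This contradicts \eqref{eq:Slower}.
\end{proof}

\subsubsection*{Proof of Step 3}
Write $k=k(n)$, $k'=k(n/m)$, $\Lambda=\Lambda(n,m)$, $D=6n/(\ep^2m)$ and $p=\lfloor d/4\rfloor$. We use a small absolute constant $c_0$, and a large absolute constant $A$ chosen after $c_0$. Put
\[
s_0=A\,k\,n^{2/(d-1)},\qquad\text{so that}\qquad s_0^{-3/2}=A^{-3/2}w(n).
\]

\emph{The regions.} We construct sets $\Omega_1,\dots,\Omega_m\subset\Sph$ with the following property. For each $s\in[s_0,2s_0]$, there are maps $\psi_i$ on $\Omega_i$ with the same inner products as $\Phi_s$, and a linear map $T_s$ of norm at most $2$, such that
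\begin{equation}\label{eq:embed}
\Big\|T_s\sum_{i=1}^m\big(\Phi_s(\theta_i)+\Phi_s(-\theta_i)\big)-\bigoplus_{i=1}^m\psi_i(\theta_i)\Big\|^2\le\frac{\ep m}4\qquad\text{for all }\theta_i\in\Omega_i .
\end{equation}

Suppose first that $k\le c_0d$, so that $\log m\le g(k)$. Random sign vectors and Hoeffding's inequality give unit vectors $u_1,\dots,u_m\in\R^{d-2p}$ such that, for $i\ne i'$,
\[
|u_i\cdot u_{i'}|^2\le\frac{8\log(2m)}d\le\frac{16g(k)}d\le\Big(\frac k{ed}\Big)^{1/2}.
\]
The last step holds when $c_0$ is small. The matrices $U_j=((u_i\cdot u_{i'})^j)_{i,i'}$ are positive semidefinite. For $j\ge8k$, their absolute off-diagonal row sums are at most $me^{-2g(k)}\le1/2$, so $U_j\succeq I/2$.

Let $q_j$ be the Poisson probabilities with mean $s/2$. Passing to sums and differences of antipodal pairs shows that the Gram matrix of the $2m$ vectors $\Phi_s(\pm u_i/\sqrt2)$ is orthogonally equivalent to
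\[
\Big(2\sum_{j\text{ even}}q_jU_j\Big)\oplus\Big(2\sum_{j\text{ odd}}q_jU_j\Big).
\]
For large $A$, the indices $j\ge8k$ of each parity have probability at least $1/4$, so this matrix is at least $I/4$. Hence a linear map $T$ of norm at most $2$ sends $\Phi_s(u_i/\sqrt2)$ to the $i$th basis vector of $\R^m$, and sends each $\Phi_s(-u_i/\sqrt2)$ to zero. Take
\[
\Omega_i=\{(u_i/\sqrt2,\xi):\xi\in\R^{2p},\ |\xi|^2=1/2\},\qquad\psi_i(u_i/\sqrt2,\xi)=\Phi_s(\xi),\qquad T_s=T\otimes I .
\]
The left side of \eqref{eq:embed} is then zero.

Suppose next that $k>c_0d$. Put $\delta=m^{-1/(d-1)}$, so that $s\delta^2\ge Ak\ge Ac_0d$. By Appendix~\ref{app:caps}, there are $z_1,\dots,z_m\in\Sph$ such that the $2m$ points $\pm z_i$ have pairwise geodesic distances at least $\delta$. Let $\Omega_i$ be the cap of radius $\delta/8$ about $z_i$, and let $\psi_i=\Phi_s$. The $2m$ Euclidean balls of radius $\delta/4$ about the points $\pm z_i$ are disjoint. So the map $T$ that sends a function to its $2m$ restrictions to these balls, each extended by zero, is a contraction.

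Let $F$ be the sum and $\Psi$ the direct sum of the $2m$ vectors $\Phi_s(\pm\theta_i)$, and put $\gamma=\ep/24$. The points $\pm\theta_i$ have pairwise Euclidean distances at least $\delta/2$. For large $A$, Lemma~\ref{lem:sep} gives $\|F\|^2\le2m(1+\gamma)$. By Markov's inequality, each density $\Phi_s(\pm\theta_i)^2$ has mass at most $16d/(s\delta^2)\le\gamma$ outside its own ball. All these functions are nonnegative, so $\langle TF,\Psi\rangle\ge2m(1-\gamma)$. Therefore $\|TF-\Psi\|^2\le6\gamma m=\ep m/4$. Discarding the $m$ components that belong to the points $-z_i$ gives $T_s$ and proves \eqref{eq:embed}.

\emph{The random directions.} We now choose independent $\theta_i\in\Omega_i$ such that
\begin{equation}\label{eq:each}
\Phi_s(\theta_i)\text{ is }(D,cd\Lambda)\text{-rigid for every }s\in[s_0,2s_0].
\end{equation}

Suppose that $k'\le c_0d$. Then $\log(2D)\le C_0g(k')$ for an absolute constant $C_0\ge1$ that does not depend on $c_0$. Put
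\[
t=800C_0k',\qquad\bar k=\min\{k,c_0d\},\qquad\ell=1+\lfloor\log_9(\bar k/k')\rfloor .
\]
Since $d\ge k'/c_0$, a small $c_0$ ensures that $p\ge d/5$, that $p/t\ge\sqrt{ed/k'}$, and that $9^\ell t\le7200C_0\bar k\le p$. In particular $t\log(p/t)\ge400\log(2D)$.

Each $\Omega_i$ contains a Euclidean sphere in an affine space of dimension $2p$. Its radius is $1/\sqrt2$ in the first construction and $\sin(\delta/8)\ge\delta/9$ in the second. After scaling by $\sqrt{s_0}$, the radius $R$ satisfies $R^2\ge Ak/81\ge9^\ell t$ for large $A$. So Lemma~\ref{lem:rigid} applies. Since $\bar k\ge c_0k$, we have $\ell\ge c\Lambda$, and \eqref{eq:each} follows.

Suppose instead that $k'>c_0d$. Then $\Lambda\le C$, and we are in the second construction because $k\ge k'$. Put $N=\lceil16De^{4d}\rceil$. By Appendix~\ref{app:caps}, the cap $\Omega_i$ contains $N$ points with pairwise Euclidean distances at least
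\[
\delta'=c\,\delta N^{-1/(d-1)}\ge c\,n^{-1/(d-1)} .
\]
For large $A$ we have $s\delta'^2\ge cAk\ge8d$. Let $\theta_i$ be uniform on these points. Lemma~\ref{lem:sep} gives \eqref{eq:each}.

\subsubsection*{Proof of Step 4}
For $j\ge2$,
\[
\int_{s_0}^{2s_0}e^{-s}\frac{s^j}{j!}\,ds\le\frac{(2s_0)^{5/2}}{j!}\int_0^\infty e^{-s}s^{j-5/2}\,ds\le Cs_0^{5/2}j^{-5/2}.
\]
For $j=0$ the left side is at most $1$. So it is at most $Cs_0^{5/2}a_j$ for every even $j$.

Let $E$ be the span of the finitely many possible neurons $h_{\theta_i}$. Define a linear map $R_s$ on $E$ by $R_sh_\theta=\Phi_s(\theta)+\Phi_s(-\theta)$. We have
\[
\langle R_sh_\theta,R_sh_{\theta'}\rangle=4\sum_{j\text{ even}}e^{-s}\frac{s^j}{j!}(\theta\cdot\theta')^j .
\]
Each kernel $(\theta\cdot\theta')^j$ is positive semidefinite, and $a_j>0$ for even $j$. Comparison with \eqref{eq:kernel} shows that $R_s$ is well defined and that
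\[
\|v\|^2\ge c\,s_0^{-5/2}\int_{s_0}^{2s_0}\|R_sv\|^2\,ds\qquad\text{for all }v\in E .
\]
Put $f=\frac1m\sum_ih_{\theta_i}$, and let $L'$ be the orthogonal projection of $L$ onto $E$. Since $\|T_s\|\le2$,
\[
\dist(f,L)^2\ge\dist(f,L')^2\ge\frac{c\,s_0^{-5/2}}{m^2}\int_{s_0}^{2s_0}\dist\big(T_sR_s(mf),\,T_sR_sL'\big)^2\,ds .
\]
The subspace $T_sR_sL'$ has dimension at most $n$ and is determined by $Z$. By \eqref{eq:each} and Lemma~\ref{lem:sum}, its mean squared distance from $\bigoplus_i\psi_i(\theta_i)$ exceeds $\ep m$. By \eqref{eq:embed} and Minkowski's inequality, the integrand has expectation at least $\ep m/4$. Hence $\E\dist(f,L)^2\ge c\,s_0^{-3/2}/m\ge c\,w(n)/m$. \qed

\subsection{Proof of Proposition \ref{prop:upper}: Upper Bound}
We first approximate all neurons in a cap by a few fixed neurons. We include a proof of the maximal-volume lemma for completeness.

\begin{lemma}\label{lem:vol}
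Suppose that a compact subset $K$ of a Hilbert space lies within distance $\delta>0$ of a subspace of dimension at most $N$. Then it lies within distance $2\delta$ of the span of at most $2N$ of its elements.
\end{lemma}
\begin{proof}
We may assume that $\dim\spn K>2N$. Choose $v_1,\dots,v_{2N}\in K$ with the largest Gram determinant. Let $v_0\in K$ have distance $\Delta>0$ from their span, and let $G$ be the Gram matrix of $v_0,\dots,v_{2N}$. By Cramer's rule and maximality, $(G^{-1})_{ii}\le(G^{-1})_{00}=\Delta^{-2}$ for all $i$. The smallest $N+1$ eigenvalues of $G$ sum to at most $(2N+1)\delta^2$. By the Cauchy--Schwarz inequality,
\[
\frac{2N+1}{\Delta^2}\ge\tr G^{-1}\ge\frac{(N+1)^2}{(2N+1)\delta^2},
\]
and so $\Delta\le2\delta$.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $U$ be a cap of radius $r\le\pi$, and let $q\ge2(d+1)$. There are at most $q$ neurons whose span is within squared distance $Cr^3w(q)$ of $h_\theta$ for every $\theta\in U$. When $r=\pi$, this holds for all $q\ge1$.
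\end{lemma}
\begin{proof}
By \eqref{eq:kernel}, we may identify $h_\theta$ with $\bigoplus_j\sqrt{a_j}\,\theta^{\otimes j}$. Let $z$ be the center of $U$ and write $\theta=z+v$. Then $|v|\le r$ and $z\cdot v=-|v|^2/2$. Fix an integer $l\ge1$ and put $J=l/(er)^2$.

For $1\le j\le J$, consider $F(\zeta)=(z+\zeta v)^{\otimes j}$ on the complex circle of radius $R=\sqrt{l/(jr^2)}\ge e$. On this circle, $\|F(\zeta)\|\le(1+2R^2r^2)^{j/2}\le e^l$. By Cauchy's estimate, the Taylor polynomial of $F$ of degree $l$ has error at $\zeta=1$ at most
\[
e^l\sum_{i>l}R^{-i}\le(e/R)^{l+1}\le(e/R)^2=j/J .
\]
Use these Taylor polynomials for $1\le j\le J$, keep the component $j=0$, and drop the components $j>J$. The squared error is at most $\sum_{j\ge1}a_j\min\{1,(j/J)^2\}\le CJ^{-3/2}$.

The approximant is a polynomial of degree at most $l$ in $v$, so its values lie in a space of dimension at most $\binom{d+l}l$. By Lemma~\ref{lem:vol}, at most $N_l=2\binom{d+l}l$ neurons give squared error $Cr^3l^{-3/2}$ on $U$.

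Take the largest $l\le d$ with $N_l\le q$. For $l\le d$ we have $N_l\le2(2ed/l)^l\le e^{3g(l)}$, so maximality and \eqref{eq:k} give $l\ge ck(q)$. Cover $U$ by at most $q/N_l$ caps of radius $\min\{r,3r(q/N_l)^{-1/(d-1)}\}$. Since $N_l\le2\cdot4^d$, this radius is at most $Crq^{-1/(d-1)}$. Applying the previous bound on each cap proves the first claim.

For $1\le q<2(d+1)$ we have $w(q)\asymp1$. So when $r=\pi$, the empty set suffices.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Write $w=w(n)$, $q=n/m$ and $\Lambda=\Lambda(n,m)$. By Lemma~\ref{lem:cap}, a set $\cS_0$ of at most $n$ neurons approximates every neuron with squared error $Cw$. Put
\[
r_0=\big(w/w(q)\big)^{1/3}=m^{-1/(d-1)}\sqrt{k(q)/k(n)} .
\]

\emph{Local features.} We claim that each cap $U$ of radius $2^{-i}r_0$, with $i\ge1$, has a set $\cS(U)$ of at most $q$ neurons such that
\begin{equation}\label{eq:local}
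\dist\big(h_\theta,\spn(\cS_0\cup\cS(U))\big)^2\le C4^{-i}w\qquad\text{for all }\theta\in U .
\end{equation}
For $q\ge2(d+1)$, this follows from Lemma~\ref{lem:cap}.

For smaller $q$ we have $r_0\asymp w^{1/3}$, and we take the single neuron at the center of $U$. Let $\Pi$ be the projection orthogonal to $\cS_0$. Along a unit-speed great circle, $h(t)=h_{\theta(t)}$ has derivative $\sqrt2\,\mathbf 1\{\theta(t)\cdot x>0\}\,\theta'(t)\cdot x$ in $\cH$. Integration in the plane of the circle gives $\|h'(t)-h'(t')\|\le C|t-t'|^{1/2}$. Hence, with $a=w^{1/3}$,
\[
\|\Pi h'(t)\|\le\frac{\|\Pi h(t+a)\|+\|\Pi h(t)\|}a+C\sqrt a\le Cw^{1/6}.
\]
The left side of \eqref{eq:local} is thus at most $Cw^{1/3}4^{-i}r_0^2\le C4^{-i}w$, as claimed.

\emph{Multiscale sampling.} For each $i\ge1$, fix a cover $\mathcal C_i$ of the sphere by caps of radius $2^{-i}r_0$, with
\[
|\mathcal C_i|\le(3\pi2^i/r_0)^{d-1}\le me^{Cid\Lambda}.
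\]
Let $X_0(\theta)$ be the projection of $h_\theta$ onto $\spn\cS_0$. Let $X_i(\theta)$ be its projection onto $\spn(\cS_0\cup\cS(U))$, where $U$ is the first cap of $\mathcal C_i$ that contains $\theta$. By \eqref{eq:local}, $\|X_i-X_{i-1}\|^2\le C4^{-i}w$.

Let $0<\|\mu\|\le1$ and $i_*=\lfloor\log_2m\rfloor$. Up to squared error $Cw/m^2$, the target $f_\mu$ equals
\[
\int X_0\,d\mu+\sum_{i=1}^{i_*}\int(X_i-X_{i-1})\,d\mu .
\]
The first integral lies in $\spn\cS_0$. Estimate the $i$th integral in the sum without bias, using $m_i=\lfloor2^{-i}m\rfloor$ fresh draws from $|\mu|/\|\mu\|$. The total variance is at most $\sum_iC4^{-i}w/m_i\le Cw/m$. So some outcome of the draws has squared error at most $Cw/m$.

\emph{Counting.} This outcome uses $\cS_0$ and the sets $\cS(U)$ for at most $m_i+m_{i+1}\le2^{1-i}m$ caps of each $\mathcal C_i$. That makes at most $n+2mq=3n$ neurons. A set of at most $N$ elements has at most $(eN/t)^t$ subsets of size at most $t$, for $1\le t\le N$. The logarithm of the number of possible choices of caps is therefore at most
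\[
\sum_{i\ge1}2^{1-i}m\log\big(2^{i-1}e^{1+Cid\Lambda}\big)\le Cmd\Lambda .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Sharp Trade-off}
\begin{proof}
Put $m_*=1+B/(d\Lambda)\le2n$. It is within a factor $\log(ed)$ of $1+B/d$, so stability gives $\Lambda(n,m_*)\asymp\Lambda$. Let $A$ be a large absolute integer.

For the lower bound, take $m=A\lceil m_*\rceil$ and $n'=2An$. Then $\Lambda(n',m)\ge\Lambda(2n,\lceil m_*\rceil)\ge c\Lambda$, with $c$ independent of $A$. For large $A$, the value $B$ is therefore below the information threshold of Proposition~\ref{prop:lower} for $(n',m)$. Draw the target $f$ as in that proposition, and let $Z\sim P_f$. Then $I(\theta_1,\dots,\theta_m;Z)\le\E\,\KL(P_f\|P_0)\le B$. So the error is at least $cw(n')/m\ge cw(n)/m_*$.

For the upper bound, if $m_*<2A$, use the $n$ fixed neurons of Lemma~\ref{lem:cap}. Otherwise apply Proposition~\ref{prop:upper} with $n/3$ in place of $n$ and with $m=\lfloor m_*/A\rfloor\le n/3$. The logarithm of the length of the list is at most $C(m_*/A)d\Lambda\le2CB/A\le B$. Choosing the best set in the list is a generator with information at most $B$, and its error is at most $Cw(n)/m_*$.

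Finally, if $B\le d\sqrt n$, then $n/(1+B/d)\ge\sqrt n/2$, and \eqref{eq:k} gives $\Lambda\le C$.
\end{proof}

\section{Proofs in Section \ref{sec:cons}}

\subsection{Proof of Corollary \ref{cor:samples}: No Amplification}
\begin{proof}
For the upper bound, take $n-m\ge n/2$ fixed neurons from Lemma~\ref{lem:cap}, and let $\Pi$ be the projection orthogonal to them. The $m$ draws give an unbiased estimate of $\int\Pi h_\theta\,d\mu$ with variance at most $Cw(n)/m$. Both this estimate and $f_\mu-\Pi f_\mu$ lie in the span of the $n$ features.

For the lower bound, apply Proposition~\ref{prop:lower} with $m=1$ to all rotations of a fixed subspace $L$ of dimension at most $n$, and average. This gives
\[
\int\dist(h_\theta,L)^2\,d\upsilon(\theta)\ge cw(n).
\]
Let $\mu=\frac1{2m}\sum_{i=1}^{2m}\sigma_i\delta_{\theta_i}$, with independent uniform signs $\sigma_i$ and independent directions $\theta_i\sim\upsilon$. By \eqref{eq:kernel}, $f_\mu$ determines all even moments of $\mu$, and hence its even part. This part has norm $1$ almost surely, so $\mu$ is minimal.

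A draw from $|\mu|$ reveals $(\theta_i,\sigma_i)$ for a uniform index $i$. Condition on the indices drawn, the pairs revealed and the output $L$. At least $m$ pairs are unseen, and they keep their original law. Averaging over their signs removes the cross terms. Therefore $\E\dist(f_\mu,L)^2\ge(2m)^{-2}\cdot m\cdot cw(n)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:noise}: Cost of Noise}
\begin{proof}
Write $f=f_\mu$ with $0<\|\mu\|\le1$; the case $f=0$ is trivial. Spread each point uniformly over the cap of radius $\sqrt{\lambda_1}$ about it. This turns $\mu$ into a measure $\tilde\mu$, and $|\mu|/\|\mu\|$ into a law $\nu\ge|\tilde\mu|$. We have $\|f_{\tilde\mu}-f\|^2\le\lambda_1$. By Appendix~\ref{app:caps} and convexity, $\KL(\nu\|\upsilon)\le d\beta$.

Put $a=1/(\beta\Gamma)\le1$, $\rho=(1-a)\upsilon+a\nu$ and $\omega=d\tilde\mu/d\rho$. Then $\KL(\rho\|\upsilon)\le ad\beta$ and $\int\omega^2d\rho\le1/a$. Define $p$ by drawing the direction from $\rho$, the radius as under $\hat p$, and $u$ from $N(\omega,\lambda_3/\lambda_1)$. Then
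\[
Q(p_*)\le Q(p)\le\frac{\lambda_1}2+\frac{\lambda_1}{2a}+\lambda_3ad\beta\le2\lambda_1\beta\Gamma=\frac{2\lambda_3d}\Gamma .
\]
Let $\omega_*$ be the conditional mean of $u$ given the direction under $p_*$, and put $f_*=f_{\omega_*\rho_*}$. A law with mean $b$ has divergence at least $b^2/(2\sigma^2)$ from $N(0,\sigma^2)$. Data processing and the chain rule therefore give
\[
Q(p_*)\ge\frac12\|f_*-f\|^2+\frac{\lambda_1}2\int\omega_*^2\,d\rho_*+\lambda_3\KL(\rho_*\|\upsilon).
\]
So $n$ draws from $\rho_*$ carry information at most $2nd/\Gamma\le nd$, and Theorem~\ref{thm:main} gives the lower bound. By \eqref{eq:mc} and unbiasedness, the error is at most $\|f_*-f\|^2+\frac1n\int\omega_*^2d\rho_*$. When $\lambda_1\le1/n$, this is at most $2Q(p_*)/(n\lambda_1)\le4\beta\Gamma/n$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:entropy}: Metric Entropy}
\begin{proof}
Put $m_B=B/(d\log(ek(B)))$. Then $B/d^2\le m_B\le B$. Also $m_B\ge c$, because $k(B)\le6$ when $B\le d^2$. By stability, it suffices to show that $r(B)^2\asymp w(m_B)/m_B$. Let $A$ be a large absolute constant.

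A cover by $e^B$ balls gives a generator of width one and information at most $B$, which outputs the nearest center. Proposition~\ref{prop:lower} with $n=m=\lceil Am_B\rceil$ gives the lower bound.

The upper bound follows by chaining, as in \cite{Tem13}. If $m_B<A$, one ball of radius $1$ suffices. Otherwise choose $J$ with $2^J\le m_B/A<2^{J+1}$. For $0\le j\le J$, apply Proposition~\ref{prop:upper} with $n=m=2^j$. Each $f\in\cF$ then has an approximant $f_j$ in a listed space $L_j$, with
\[
\|f-f_j\|\le r_j=C\sqrt{w(2^j)/2^j}.
\]
Put $f_{-1}=0$, $L_{-1}=\{0\}$ and $r_{-1}=r_0\ge1$. The ratios $r_{j-1}/r_j$ lie in $[1,C]$.

The difference $f_j-f_{j-1}$ lies in the ball of radius $2r_{j-1}$ in $L_j+L_{j-1}$, a space of dimension at most $6\cdot2^j$. This ball has a $2^{j-J}r_J$-net of logarithmic size at most $C2^j(J-j+1)$. Sums of net points approximate every $f$ within $3r_J$. Counting the choices of spaces as well, the logarithm of the number of sums is at most $C2^Jd\log(ek(2^J))\le CB/A\le B$.
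\end{proof}

\section{Background}

\subsection{Spherical Caps}\label{app:caps}
A cap of radius $r\le\pi$ has measure $v(r)=\int_0^r\sin^{d-2}t\,dt\big/\int_0^\pi\sin^{d-2}t\,dt$. The ratio $v(r)/r^{d-1}$ is nonincreasing, and the denominator is at least $\pi/(d-1)$. Hence
\[
(r/\pi)^{d-1}\le v(r)\le r^{d-1}/\pi .
\]
Taking maximal separated sets gives the three facts used above, for $0<r'\le r$ and $0<\delta\le1$.
\begin{itemize}
\item A cap of radius $r$ is covered by at most $(3r/r')^{d-1}$ caps of radius $r'$.
\item A cap of radius $r$ contains at least $(r/(\pi r'))^{d-1}$ points at pairwise geodesic distances at least $r'$.
\item There are at least $\delta^{-(d-1)}$ antipodal pairs whose points are at pairwise geodesic distances at least $\delta$.
\end{itemize}

\subsection{Von Neumann Entropy}\label{app:entropy}
For a positive semidefinite matrix $\Sigma$ of trace one, let $S(\Sigma)=-\tr\Sigma\log\Sigma$. This function is nonnegative, concave, and additive over tensor products. We use the following theorem of Lieb and Ruskai \cite{LR}: on such matrices acting on a finite-dimensional space $E_1\otimes E_2$, the function $\Sigma\mapsto S(\Sigma)-S(\tr_2\Sigma)$ is concave, where $\tr_2$ is the partial trace over $E_2$.

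Let $v_1,\dots,v_p$ be finitely valued random unit vectors, with arbitrary dependence. Put $\Sigma_j=\E[v_1v_1^\top\otimes\dots\otimes v_jv_j^\top]$ and $M_j=\E[v_jv_j^\top\mid v_1,\dots,v_{j-1}]$. Then $\Sigma_j$ is the average of the matrices $v_1v_1^\top\otimes\dots\otimes v_{j-1}v_{j-1}^\top\otimes M_j$, and its partial trace over the last factor is $\Sigma_{j-1}$. The theorem gives $S(\Sigma_j)-S(\Sigma_{j-1})\ge\E S(M_j)$. Summing over $j$ yields
\begin{equation}\label{eq:tensor}
S(\Sigma_p)\ge\sum_{j=1}^p\E\,S\big(\E[v_jv_j^\top\mid v_1,\dots,v_{j-1}]\big).
\end{equation}

\end{document}
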